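# Optimal complexity of stochastic Newton methods with momentum in the spectral and Schatten norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of finding an $\epsilon$-stationary point of a nonconvex function when gradients are accurate and the Hessian is available only through unbiased samples. Suppose the samples have bounded variance and are mean-square Lipschitz in the spectral norm. Then the minimax complexity is $\epsilon^{-8/5}$ up to a logarithmic factor, and one sample per iteration attains it. The exponent does not improve even if every sample is the Lipschitz Hessian of a function and has bounded error. In the Schatten-$q$ norm, $2\le q<\infty$, the complexity is $\Theta(\epsilon^{-(8q+2)/(5q+2)})$, with matching dependence on all problem constants. Without smoothness of the samples, the exponents are $23/14$ and $(23q+4)/(14q+4)$. The lower bounds hold for all randomized algorithms, with unlimited sample reuse and any positive gradient accuracy.

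## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is bounded below, may be nonconvex, and has a Lipschitz Hessian. We seek an $\epsilon$-stationary point, that is, a point with $\|\nabla f(x)\|\le\epsilon$.

With exact derivatives this task is well understood. The cubic regularized Newton (CRN) method needs $O(\epsilon^{-3/2})$ iterations [16], which is optimal [6]. With a Lipschitz gradient and no Hessians, the optimal order is $\epsilon^{-7/4}$ [12, 20, 21]. Adil et al. [1] traded gradients against a limited number of exact or uniformly accurate Hessians, and Wu et al. [18] proved a matching lower bound for exact Hessians.

When both derivatives are sampled, gradient noise dominates the cost [4, 7]. Yang, He, Wang and Peng [19] isolated the effect of Hessian noise by combining accurate gradients with one Hessian sample per iteration. They obtained $O(\epsilon^{-7/4})$ iterations with Polyak momentum, and $O(\epsilon^{-5/3})$ with recursive momentum when the samples are smooth. Both results require Frobenius-norm bounds, which can exceed the usual spectral-norm bounds by a factor $\sqrt n$. Their Remark 1 suggests that no other Schatten norm supports such an analysis, and they give no lower bound.

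This leaves two questions. How close can sampled Hessians come to the CRN rate, and does the norm really matter? Table 1 gives the answers.

**Table 1.** Dependence on $\epsilon$ and $n$. All upper bounds use one Hessian sample per iteration.

| | norm | smooth samples | upper bound | lower bound |
|---|---|---|---|---|
| [19] | Frobenius | no | $\epsilon^{-7/4}$ | — |
| [19] | Frobenius | yes | $\epsilon^{-5/3}$ | — |
| here | spectral | no | $\epsilon^{-23/14}\log^{1/7}n$ | $\epsilon^{-23/14}$ |
| here | spectral | yes | $\epsilon^{-8/5}\log^{1/5}n$ | $\epsilon^{-8/5}$ |
| here | Schatten-$q$ | no | $\epsilon^{-(23q+4)/(14q+4)}$ | the same |
| here | Schatten-$q$ | yes | $\epsilon^{-(8q+2)/(5q+2)}$ | the same |

Our contributions are as follows.

- We give a momentum method that works in every Schatten norm with $q\ge2$. Even in the spectral norm, its exponents are smaller than those obtained in [19] under Frobenius bounds.
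- We prove matching lower bounds. In particular, sampled Hessians are polynomially worse than exact ones for every $q>2$.
- In the spectral norm, we show that the exponents are not caused by heavy tails. They persist for bounded, individually smooth samples.

Several ingredients come from earlier work. Our step is a form of the online-to-nonconvex conversion [8] with a quasi-Newton hint [10, 15]. The secant correction is Powell's [17], also used in [13], and recursive momentum is from [9]. The step that makes them work together outside the Frobenius norm is Lemma 1(ii).

The hard function builds on the chain of [6] and on the block chains of Zhou [21]. Groups of tasks that one Hessian can resolve appear in [18]. Our first noise model adapts the Bernoulli hiding of [3]. The second plants a faint path in a graph, as in [2]. Weakly biased signs are also used in the finite-sum instances of Peng et al.; see [22].

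Section 2 states the assumptions. Sections 3 and 4 present the upper bounds, Section 5 the lower bounds, and Section 6 the proofs.

## 2 Notation and assumptions

We write $\|\cdot\|$ for the Euclidean and spectral norms. The Schatten norm $\|X\|_q$ is the $\ell_q$ norm of the singular values of $X$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Fix $q\in[2,\infty]$ and put
$$a=1/q,\qquad p=q\ \text{ if }q<\infty,\qquad p=\max\{2,\ln n\}\ \text{ if }q=\infty .$$
Then $\|X\|_p\le e\|X\|_q$ for all $n\times n$ matrices.

**Assumption 1.** For all $x,x'\in\mathbb R^n$:

(a) $f(x^0)-\inf f\le\Delta$.

(b) $\|\nabla^2f(x)-\nabla^2f(x')\|\le L\|x-x'\|$ and $\|\nabla^2f(x)-\nabla^2f(x')\|_q\le L_q\|x-x'\|$, where $L_q\ge L$ and $L_\infty=L$.

(c) Independent calls to a gradient estimator satisfy $\mathbb E\|G_\delta(x)-\nabla f(x)\|^2\le\delta^2$, where $\delta>0$.

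(d) A symmetric Hessian estimator satisfies $\mathbb E H(x;\xi)=\nabla^2f(x)$ and $\mathbb E\|H(x;\xi)-\nabla^2f(x)\|_q^2\le\sigma^2$.

Throughout, $S=\sigma/\sqrt{L\epsilon}$.

**Remark 1.** Assumption 1 of [19] implies ours for every $q$, after symmetrizing $H$. Its gradient estimator is available at every accuracy $\delta$, but has only a moment of order $3/2$. To obtain (c), call it three times and keep a member of the closest pair. The error exceeds $3s$ with probability at most $3(\delta/s)^3$, so its second moment is at most $(8\delta)^2$.

**Definition 1.** A *call* at $x$ returns $G_\delta(x)$ and $H(x;\xi)$. The algorithm chooses whether $\xi$ is a new independent sample or any earlier one, but does not observe $\xi$ itself. A possibly randomized algorithm *solves* an instance if its output is $\epsilon$-stationary with probability at least $2/3$.

## 3 An accelerated Newton method with Polyak momentum

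The method divides a Newton-sized step of length $r$ into $k$ short steps with inertia. This lets it tolerate a Hessian error of order $Lrk^2$. Before each step, it measures the error in one direction by a gradient difference and removes that error from the estimate. It rejects the step if the measured error was too large.

**Algorithm 1.** Given $x^0,\epsilon,\delta$, integers $k,K$, and $\theta\in(0,1)$, set
$$r=\tfrac1{30}\sqrt{\epsilon/L},\quad D=r/k,\quad\mu=Lrk^2,\quad h=2\sqrt{\delta/L},\quad v^0=0,\quad M_0=H(x^0;\xi^0).$$
For $t=0,\dots,K-1$:

1. Compute $g^t=G_\delta(x^t+v^t/2)$ and
$$s^t\in\operatorname*{Arg\,min}_{\|s\|\le D}\Big\{\langle g^t,s\rangle+\tfrac14(s-v^t)^TM_t(s-v^t)+\tfrac\mu2\|s-v^t\|^2\Big\}.$$
2. Choose a unit vector $u^t$ with $s^t-v^t=\|s^t-v^t\|u^t$, and set
$$y^t=M_tu^t-\frac{G_\delta(x^t+hu^t)-G_\delta(x^t)}h,$$
$$M_t'=M_t-y^t(u^t)^T-u^t(y^t)^T+\langle u^t,y^t\rangle u^t(u^t)^T .$$
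3. If $\|y^t\|>\mu/2$, *reject*: set $x^{t+1}=x^t$ and $v^{t+1}=v^t$. Otherwise *accept*: set $x^{t+1}=x^t+s^t$ and $w^t=x^t+s^t/2$, and let $v^{t+1}$ be the projection of $v^t-G_\delta(w^t)/\mu$ onto $\{\|v\|\le D\}$.
4. Draw a new sample and set
$$M_{t+1}=(1-\theta)M_t'+\theta H(x^{t+1};\xi^{t+1}).\tag{1}$$

Divide the accepted iterations into consecutive *episodes* of length $k$. Choose a complete episode uniformly at random and return the mean $\bar w$ of its points $w^t$. If there is none, return $x^0$.

We always require
$$\delta\le\min\{Lr^2,\ \theta^2\sigma^2/L\},\qquad K\ge\max\{k\Delta/(Lr^3),\ \theta^{-2},\ 4k\}.\tag{2}$$
Below, $C_0$ is a sufficiently large absolute constant.

**Theorem 1.** Suppose that Assumption 1 holds and $S\ge\kappa:=L_q/L$. Let
$$k=\Big\lceil C_0\big(p\,\kappa^{1+2a}S^{2-2a}\big)^{\frac1{7+2a}}\Big\rceil,\qquad\theta=\Big(\frac{L_q^2D^2}{p\sigma^2}\Big)^{1/3}.$$
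If (2) holds, then Algorithm 1 solves the instance.

**Remark 2.** For small $\epsilon$ and $p\le1/\epsilon$, the first term in the bound on $K$ dominates. The complexity is then $O(p^{1/7}\mathcal K_{\rm pm})$, where
$$\mathcal K_{\rm pm}=\frac{\Delta\sqrt L}{\epsilon^{3/2}}\Big((L_q/L)^{1+2a}S^{2-2a}\Big)^{\frac1{7+2a}} .$$
In the spectral norm, $\mathcal K_{\rm pm}=\Delta L^{5/14}\sigma^{2/7}\epsilon^{-23/14}$.

## 4 An accelerated Newton method with recursive momentum

We now assume that the samples are smooth. The following condition is implied by Assumption 2 of [19].

**Assumption 2.** For some $L_H\ge L$ and all $x,x'$,
$$\mathbb E\|H(x;\xi)-H(x';\xi)\|_q^2\le L_H^2\|x-x'\|^2 .$$

**Algorithm 2.** Run Algorithm 1 with (1) replaced by
$$M_{t+1}=H(x^{t+1};\xi^{t+1})+(1-\theta)\big(M_t'-H(x^t;\xi^{t+1})\big).\tag{3}$$

**Theorem 2.** Suppose that Assumptions 1 and 2 hold and $S\ge\kappa:=L_H/L$. Let
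$$k=\Big\lceil C_0\big(p\,\kappa^{1+2a}S^{1-2a}\big)^{\frac1{5+2a}}\Big\rceil,\qquad\theta=\frac{L_HD}\sigma .$$
If (2) holds, then Algorithm 2 solves the instance.

**Remark 3.** For small $\epsilon$ and $p\le1/\epsilon$, the complexity is $O(p^{1/5}\mathcal K_{\rm rm})$, where
$$\mathcal K_{\rm rm}=\frac{\Delta\sqrt L}{\epsilon^{3/2}}\Big((L_H/L)^{1+2a}S^{1-2a}\Big)^{\frac1{5+2a}} .$$
In the spectral norm, $\mathcal K_{\rm rm}=\Delta(LL_H\sigma)^{1/5}\epsilon^{-8/5}$. In both theorems, an accuracy $\delta$ of order $\epsilon^{6/5}$ suffices, up to a power of $p$.

Both methods extend to second-order stationarity if gradient differences are replaced by exact products.

**Theorem 3.** Suppose that gradients and products $\nabla^2f(x)u$ can be computed exactly. Let $\epsilon=c\min\{\epsilon_g,\epsilon_H^2/L\}$, and take the hypotheses and parameters of Theorem 1 or 2. A variant of the corresponding algorithm uses $K$ iterations, one sample per iteration, and $O(K\log(nK))$ products. With probability at least $2/3$, its output satisfies $\|\nabla f(x)\|\le\epsilon_g$ and $\lambda_{\min}(\nabla^2f(x))\ge-\epsilon_H$.

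In the spectral norm, the exponents of $1/\epsilon_H$ are $23/7$ and $16/5$. Those in [19] are $7$ and $5$.

## 5 Lower bounds

**Theorem 4.** Fix $q\in[2,\infty]$ and the problem constants. For all sufficiently small $\epsilon$ and every $\delta\in(0,1)$, there is a dimension $n\le(\epsilon\delta)^{-C}$ in which the following hold.

(i) An algorithm that solves every instance satisfying Assumption 1 needs at least $c\,\mathcal K_{\rm pm}$ calls in the worst case.

(ii) An algorithm that solves every instance satisfying Assumptions 1 and 2, with $L_q=L_H$ if $q<\infty$, needs at least $c\,\mathcal K_{\rm rm}$ calls in the worst case.

**Theorem 5.** Let $q=\infty$. Restrict the instances in Theorem 4 as follows:

- $H(x;\xi)=\nabla^2f(x;\xi)$ for smooth functions with $\mathbb Ef(\cdot;\xi)=f$;
- $\|H(x;\xi)-\nabla^2f(x)\|\le\sigma$ for every $x$ and $\xi$;
- in part (ii), every $H(\cdot;\xi)$ is $L_H$-Lipschitz.

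Both lower bounds remain valid after division by $\ln(1/(\epsilon\delta))$.

**Remark 4.** Take, for instance, $\delta=\epsilon^2$. For each finite $q$, Theorems 1, 2 and 4 match up to a factor depending only on $q$. For $q=\infty$ they match up to $\log^{1/7}n$ or $\log^{1/5}n$, and we do not know whether these factors are necessary.

The lower bounds fix $\delta>0$ before the dimension, so they do not cover exact gradients. For finite $q$ they concern second moments, and we do not claim sharpness under the third-moment conditions of [19].

## 6 Proof of the main results

For the upper bounds, define
$$E_t=M_t-\nabla^2f(x^t),\qquad\Phi_t=\|E_t\|_p^2,\qquad\zeta_t=\|y^t-E_tu^t\|.$$
Taylor's theorem and Assumption 1(c) give
$$(\mathbb E\zeta_t^2)^{1/2}\le Lh/2+2\delta/h=2\sqrt{L\delta}.\tag{4}$$

The first lemma controls the potential $\Phi_t$. Part (ii) shows that the correction and the momentum contraction together pay for the error in the probed direction, however large the whole error is.

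**Lemma 1.** Let $2\le p<\infty$ and let $X$ be symmetric.

(i) If $Y$ is a random symmetric matrix with mean zero, then $\mathbb E\|X+Y\|_p^2\le\|X\|_p^2+p\,\mathbb E\|Y\|_p^2$.

(ii) Let $\|u\|=1$, $\theta\in(0,1)$, and $X'=X-yu^T-uy^T+\langle u,y\rangle uu^T$. Then
$$(1-\theta)\|X'\|_p^2+\theta^{1-2/p}\|Xu\|^2\le\|X\|_p^2+2p\|y-Xu\|^2 .$$

*Proof.* Ball, Carlen and Lieb [5] proved that
$$\tfrac12\big(\|X+Y\|_p^2+\|X-Y\|_p^2\big)\le\|X\|_p^2+(p-1)\|Y\|_p^2 .$$
Hence $s\mapsto\|X+sY\|_p^2-ps^2\|Y\|_p^2$ is concave, and
$$\|X+Y\|_p^2\le\|X\|_p^2+2\|X\|_p^{2-p}\operatorname{Tr}(X|X|^{p-2}Y)+p\|Y\|_p^2.\tag{5}$$
The middle term is zero if $X=0$. Taking expectations proves (i).

For (ii), put $P=I-uu^T$ and $d=y-Xu$. Then $X'=PXP-R$, where $R=du^T+ud^T-\langle u,d\rangle uu^T$. We have $PRP=0$ and $\|R\|_p^2\le\|R\|_2^2\le2\|d\|^2$. The middle term of (5) therefore vanishes for the pair $(PXP,-R)$, so
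$$\|X'\|_p^2\le\|PXP\|_p^2+2p\|d\|^2 .$$

McCarthy's inequality [14] states that $\operatorname{Tr}(A+B)^s\ge\operatorname{Tr}A^s+\operatorname{Tr}B^s$ for $A,B\succeq0$ and $s\ge1$. Applied to $X^2=XPX+Xuu^TX$, it gives
$$\|X\|_p^p\ge\|PX\|_p^p+\|Xu\|^p\ge\|PXP\|_p^p+\|Xu\|^p .$$
Hölder's inequality with exponents $p/(p-2)$ and $p/2$ now yields
$$(1-\theta)^{1-2/p}\|PXP\|_p^2+\theta^{1-2/p}\|Xu\|^2\le\|X\|_p^2 .$$
Since $1-\theta\le(1-\theta)^{1-2/p}$, part (ii) follows. ∎

### 6.1 A property of the trust-region steps

At an accepted iteration, let $d_t$ and $d_t'$ be the norms of the errors in $g^t$ and $G_\delta(w^t)$. Put
$$b_t=D\zeta_t+LD^2/2+d_t+d_t',\qquad e_t=b_t^2/\mu+2Dd_t'.$$
At other iterations put $e_t=0$. By (2) and (4), the root mean square of $b_t$ is at most $4.5Lr^2$. Hence
$$\mathbb Ee_t\le23Lr^3/k.\tag{6}$$

**Lemma 2.** If a complete episode starts at $x^-$ and ends at $x^+$, then
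$$r\|\nabla f(\bar w)\|\le f(x^-)-f(x^+)+3Lr^3+\sum_{t\text{ in the episode}}e_t .$$

*Proof.* Fix an accepted iteration and omit $t$. The only consequence of acceptance that we use is $\|Eu\|\le\mu+\zeta$. Put $g'=G_\delta(w)$ and $\hat g=g+\frac12M(s-v)$. The segment from $x+v/2$ to $w$ lies within $D/2$ of $x$, and $\|s-v\|\le2D$. Thus
$$\|g'-\hat g\|\le\tfrac12\big(\|Eu\|+LD/2\big)\|s-v\|+d+d'\le\tfrac\mu2\|s-v\|+b .$$

Let $v^+=v^{t+1}$ and $\|z\|\le D$. The first-order conditions for $v^+$ and $s$ give
$$\langle g',v^+-z\rangle\le\tfrac\mu2\big(\|v-z\|^2-\|v^+-z\|^2-\|v-v^+\|^2\big),$$
$$\langle\hat g,s-v^+\rangle\le\tfrac\mu2\big(\|v-v^+\|^2-\|s-v^+\|^2-\|s-v\|^2\big).$$
Add these to $\langle g'-\hat g,s-v^+\rangle\le\frac1{2\mu}\|g'-\hat g\|^2+\frac\mu2\|s-v^+\|^2$. Replacing $g'$ by $\nabla f(w)$ costs at most $2Dd'$, so
$$\langle\nabla f(w),s-z\rangle\le\tfrac\mu2\big(\|v-z\|^2-\|v^+-z\|^2\big)+e_t .$$
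Expanding $f$ about the midpoint $w$ also gives $f(x+s)-f(x)\le\langle\nabla f(w),s\rangle+LD^3/24$.

Let $\bar g$ be the mean of $\nabla f(w^t)$ over the episode, and choose $z$ with $\langle\bar g,z\rangle=-D\|\bar g\|$. Summing, and using $\mu D^2=Lr^3$, we obtain
$$f(x^+)-f(x^-)\le-r\|\bar g\|+2Lr^3+Lr^3/24+\sum e_t .$$
Every $w^t$ is within $r$ of $\bar w$, so $\|\nabla f(\bar w)-\bar g\|\le Lr^2/2$. The claim follows. ∎

### 6.2 Proof of the main results in Sections 3 and 4

**Lemma 3.** Under the hypotheses of Theorem 1 or 2,
$$\sum_{t<K}\mathbb E\|y^t\|^2\le K\mu^2/100 .$$
This holds for any unit vectors $u^t$ and any moves of length at most $D$ that are chosen before $\xi^{t+1}$ is drawn.

*Proof.* Put $E_t'=M_t'-\nabla^2f(x^t)$ and $Z(x)=H(x;\xi^{t+1})-\nabla^2f(x)$.

Under (1), let $B=\nabla^2f(x^t)-\nabla^2f(x^{t+1})$. Then
$$E_{t+1}=(1-\theta)(E_t'+B)+\theta Z(x^{t+1}).$$
By convexity and the choice of $\theta$,
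$$\|(1-\theta)(E_t'+B)\|_p^2\le(1-\theta)\|E_t'\|_p^2+\|B\|_p^2/\theta\le(1-\theta)\|E_t'\|_p^2+Cp\theta^2\sigma^2 .$$

Under (3),
$$E_{t+1}=(1-\theta)E_t'+\big[(1-\theta)(Z(x^{t+1})-Z(x^t))+\theta Z(x^{t+1})\big].$$
The bracket has conditional mean zero. Its root mean square in $\|\cdot\|_p$ is at most $C(L_HD+\theta\sigma)\le C\theta\sigma$.

In both cases, Lemma 1(i) gives $\mathbb E\Phi_{t+1}\le(1-\theta)\mathbb E\|E_t'\|_p^2+Cp\theta^2\sigma^2$. By (2) and (4), $\mathbb E\zeta_t^2\le4\theta^2\sigma^2$. Since $\theta^{1-2a}\le\theta^{1-2/p}$, Lemma 1(ii) yields
$$\theta^{1-2a}\,\mathbb E\|E_tu^t\|^2\le\mathbb E\Phi_t-\mathbb E\Phi_{t+1}+Cp\theta^2\sigma^2 .$$
Sum over $t$ and use $\mathbb E\Phi_0\le C\sigma^2\le CK\theta^2\sigma^2$. With $\sigma/\mu=30S/k^2$, this gives
$$\frac1{K\mu^2}\sum_{t<K}\mathbb E\|y^t\|^2\le Cp\,\theta^{1+2a}S^2k^{-4}.$$

In Theorem 1, $\theta^3=\kappa^2/(900pS^2k^2)$, and the right side is at most $C(p\kappa^{1+2a}S^{2-2a}k^{-7-2a})^{2/3}$. In Theorem 2, $\theta=\kappa/(30Sk)$, and it is at most $Cp\kappa^{1+2a}S^{1-2a}k^{-5-2a}$. Both are below $1/100$ when $C_0$ is large. ∎

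*Proof of Theorems 1 and 2.* By Lemma 3, the expected number of rejections is at most $K/25$. Let $\mathcal A$ be the event that at most $K/2$ iterations are rejected. Then $\mathbb P(\mathcal A)\ge0.92$, and on $\mathcal A$ at least $K/(4k)$ episodes are complete.

There are never more than $K/k$ complete episodes. Summing Lemma 2 over them and using (2) and (6) gives
$$r\,\mathbb E\sum_{\rm episodes}\|\nabla f(\bar w)\|\le\Delta+26KLr^3/k\le27KLr^3/k .$$
The output $x$ therefore satisfies $\mathbb E[\|\nabla f(x)\|\mathbf 1_{\mathcal A}]\le108Lr^2=0.12\epsilon$. By Markov's inequality, the failure probability is at most $0.08+0.12$. ∎

*Proof of Theorem 3.* We use the following result of [11]. For a positive semidefinite matrix, $O(\eta^{-1/2}\log(n/\beta))$ Lanczos steps from a random start find a Rayleigh quotient of at least $1-\eta$ times the largest eigenvalue, with probability at least $1-\beta$. Take $\beta=1/(200K)$, so that all runs below succeed with probability at least $0.99$. Put $\gamma=\epsilon_H/2$, and note that $Lr\le\sqrt c\,\gamma$. We make two changes to the algorithm.

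First, choose $u^t$ by Lanczos on $E_t^2$, so that $y^t=E_tu^t$ satisfies $\|y^t\|\ge\|E_t\|/2$. Acceptance then implies $\|E_t\|\le\mu$, and Lemma 2 holds with $b_t=LD^2/2$.

Second, let $t$ be the last accepted iteration of an episode, and put
$$W=|M_t|+(\mu+\gamma)I,\qquad Z=W^{-1/2}\big(\nabla^2f(x^t)+\tfrac\gamma2I\big)W^{-1/2}.$$
Then $\|Z\|\le1$. Suppose $\nabla^2f(x^t)$ has a unit eigenvector $z$ with eigenvalue $-\nu\le-\gamma$. Since $z^T|M_t|z\le\|M_tz\|\le\nu+\mu$,
$$\lambda_{\min}(Z)\le-\frac{\nu-\gamma/2}{\nu+2\mu+\gamma}\le-\frac1{8k^2}.$$
In that case, $O(k\log(nK))$ Lanczos steps on $I-Z$ yield a unit vector $d$ with $d^T\nabla^2f(x^t)d<-\gamma/2$.

If the run finds no such vector, then $\lambda_{\min}(\nabla^2f(\bar w))\ge-\gamma-Lr\ge-\epsilon_H$. If it finds one, orient it so that $\langle\nabla f(x^{t+1}),d\rangle\le0$. Extend the episode by $k$ moves $Dd$, updating $M$ as usual. For small $c$, this extension lowers $f$ by at least $\gamma r^2/8$.

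Lemma 3 still applies, so with probability at least $0.92$ at least $K/(8k)$ episodes are complete. By Lemma 2,
$$\sum_{\rm episodes}\Big(r\|\nabla f(\bar w)\|+\tfrac{\gamma r^2}8\mathbf 1_{\rm extended}\Big)\le5KLr^3/k .$$
The mean of $\|\nabla f(\bar w)\|$ over the episodes is thus at most $40Lr^2\le c\epsilon_g$. The fraction of extended episodes is at most $320Lr/\gamma$. For small $c$, the total failure probability is below $1/3$. ∎

### 6.3 Proof of the main results in Section 5

The notation here is independent of the algorithms. The hard function has $N$ epochs. In each, a clock variable travels a distance of order $T$ and gradually switches on $T$ stiff quadratic strings. Crossing a string takes about $k$ gradient calls. Because the strings appear gradually, smooth noise can hide them from the Hessian samples.

**The chain.** Fix integers $N,k\ge1$ and $T\ge\max\{k^2,T_0\}$, where $T_0$ is a large absolute constant. Fix three smooth functions:

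- $\psi$ is nondecreasing, equals $0$ on $(-\infty,\frac12]$, and equals $1$ on $[1,\infty)$.
- $\phi\ge0$ is nondecreasing, $\phi'$ has compact support, and $\phi'=16$ on $[-17,17]$.
- $\vartheta=1$ on $[0,1]$, and $s^2\vartheta(s)$ is nondecreasing on $[0,\infty)$ and constant on $[2,\infty)$.

Let $m=N(1+3kT)$. A vector $y\in\mathbb R^m$ consists of $N$ consecutive *epochs*. Epoch $i$ is a scalar *clock* $\tau_i$ followed by $T$ *strings* in $\mathbb R^{3k}$. Number all clocks and strings in order by $j=1,\dots,J$.

Let $u\in\mathbb R^{3k}$ be the unit vector proportional to $(k,k-1,\dots,1,0,\dots,0)$, and let $w$ be its reversal. For a string $z_j$, put $\alpha_j=u^Tz_j$ and $\beta_j=w^Tz_j$. For a clock, put $\alpha_j=\tau_i$ and $\beta_j=\tau_i-2T$. With $\beta_0=1$, define
$$F(y)=-\sum_{j=1}^J\psi(\beta_{j-1})\phi(\alpha_j)-\sum_{i=1}^NV(\tau_i),$$
$$V(\tau)=\int_0^\tau(s+C_1)\,\psi(s)\Big(1-\psi\big(\tfrac s{8T}\big)\Big)ds .$$
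The absolute constant $C_1$ is chosen in Lemma 5.

Let $\mathsf A$ be $7k^2$ times the Laplacian of the path on $3k$ vertices. Its norm is at most $28k^2$, and its nonzero eigenvalues are at least $28k^2\sin^2(\pi/6k)\ge7$. The vectors $u$ and $w$ have the same projection onto the constant vectors, of squared norm $(k+1)/(4k+2)\ge1/4$. These facts and a direct computation give
$$u^T\mathsf Au=w^T\mathsf Aw\le21,\qquad w^T(I+\mathsf A)^{-1}u\ge\tfrac18,\qquad w^T(I+\mathsf A)^{-1}w\ge\tfrac18.\tag{7}$$

Partition the coordinates of $y$ into consecutive *groups*. Each clock is a group. In a string, the first $k$ coordinates form a group, each of the middle $k$ is its own group, and the last $k$ form a group. An epoch has $\Gamma=1+T(k+2)$ groups.

**The embedding.** Let $b=\lceil C_2\ln(m/\delta)\rceil$ for a large absolute constant $C_2$, and let $n=m2^b$. Index the coordinates of $x\in\mathbb R^n$ by a row $\rho\le m$ and a label $v\in\{0,1\}^b$. Hidden labels $v_1,\dots,v_m$ select the *planted* coordinates $y_\rho=x_{\rho,v_\rho}$. We use two models.

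- **Model I**, for Theorem 4. The labels are independent and uniform. The matrix $\Pi_i$ projects onto the planted coordinates of epoch $i$.
- **Model II**, for Theorem 5, where $a=0$. The label $v_\rho$ consists of bits $\rho,\dots,\rho+b-1$ of one uniformly random bit string. The matrix $\Pi_i$ projects onto all coordinates in the rows of epoch $i$.

Let $A_i$ be the symmetric matrix with $x^TA_ix=\sum z_j^T\mathsf Az_j$, summed over the strings of epoch $i$. For symmetric $B=\Pi_iB\Pi_i$, put
$$Q_i(x;B)=\tfrac12\,\psi\Big(\frac{\tau_i}{2T}\Big)\,\vartheta\Big(\frac{\|\Pi_ix\|}{10T}\Big)\,x^TBx,\qquad Q_i=Q_i(\cdot;A_i).$$
Let $R=n^{1/3}$ and $\chi(x)=1-\psi(\|x\|/R)$. The hard function is
$$f(x)=\tfrac12\|x\|^2+\chi(x)\Big(F(y)+\sum_iQ_i(x)\Big),\qquad x^0=0.\tag{8}$$

**The Hessian samples.** In Model I, a sample consists of independent Bernoulli variables $\xi_1,\dots,\xi_N$ with mean $1/\Gamma$. Set
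$$H(x;\xi)=\nabla^2f(x)+\sum_i(\Gamma\xi_i-1)\,\omega_i(x)\,\nabla^2(\chi Q_i)(x),\tag{9}$$
where $\omega_i=1-\max_{i'>i}\psi(\tau_{i'}/T)$ and $\omega_N=1$.

In Model II, join each $(\rho,v)$ to itself. Also join it to the two coordinates $(\rho+1,v')$ in which $v'$ arises from $v$ by deleting the first bit and appending one. This graph does not depend on the hidden labels, and it contains the support of every $A_i$.

A sample consists of independent symmetric matrices $Y_1,\dots,Y_N$. The matrix $Y_i$ is supported on the edges and loops inside epoch $i$. Its entries there are independent up to symmetry, take the values $\pm112k^2\sqrt\Gamma$, and satisfy $\mathbb EY_i=A_i$. Define $f(x;\xi)$ by (8) with $Q_i(x;Y_i)$ in place of $Q_i$, and set $H=\nabla^2f(\cdot;\xi)$.

Both estimators are unbiased. Below, $P$ denotes bounds of the form $Cm^C$ that do not depend on $b$.

**Lemma 4.** Let $\Lambda=k^2(kT)^{1/2+a}$. For an absolute constant $C_*$, Assumptions 1(a), (b), (d) and 2 hold with
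$$\Delta=C_*NT,\qquad L=C_*,\qquad L_q=C_*\max\{1,k^2(kT)^a/T\},$$
$$\sigma=C_*\Lambda,\qquad L_H=C_*\max\{1,\Lambda/T\}.$$
In Model II, the last two bounds hold for every sample.

*Proof.* We have $F\le0\le Q_i$ and $V(\tau)\le\tau^2/2+8C_1T$. Hence $f(0)\le0$ and $f\ge\frac12\|x\|^2+F\ge-CNT$.

For the derivative bounds, first omit $\chi$. Split $F$ into the terms with odd $j$, the terms with even $j$, and the terms $V$. Within each part, the terms depend on disjoint variables. Each has bounded third derivatives and depends on at most two linear forms. Thus $\nabla^2F$ is $C$-Lipschitz in $\|\cdot\|_2$, and so in $\|\cdot\|_q$.

The function $\vartheta(\|z\|)z^TBz$ is smooth, and homogeneous of degree zero for $\|z\|\ge2$. Rescaling gives, in operator norm,
$$\|\nabla^sQ_i(\cdot;B)\|\le C\|B\|T^{2-s},\qquad s=0,1,2,3.\tag{10}$$
Different $Q_i$ depend on disjoint variables. Since $k^2\le T$, this proves the bound on $L$.

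In Model II, each row of $Y_i$ has at most five nonzero entries, so $\|Y_i\|\le C\Lambda$. The remaining bounds for this model follow from (10).

In Model I, $Q_i$ depends on $1+3kT$ variables. In $\|\cdot\|_q$, its Hessian is therefore bounded by $Ck^2(kT)^a$ and has Lipschitz constant $Ck^2(kT)^a/T$. As the blocks are disjoint and $q\ge2$, this gives $L_q$. The same two bounds hold for $\omega_i\nabla^2Q_i$, because $\omega_i$ is $C/T$-Lipschitz.

If term $i$ of (9) is nonzero, then $\tau_i>T$, so $\omega_{i'}=0$ for all $i'<i$. Thus at most one term is nonzero at each point, and at most two enter a difference. Since $\mathbb E(\Gamma\xi_i-1)^2\le\Gamma\le4kT$, the bounds on $\sigma$ and $L_H$ follow.

Finally restore $\chi$. We have $\|\nabla^s\chi\|\le CR^{-s}$ for $s\le3$. So $\nabla^2\chi$ and its directional derivatives have Schatten norm at most $C\sqrt n/R^2=Cn^{-1/6}$. By the product rule, each bound above increases by at most $Pn^{-1/6}$. This is below $1/m$ when $C_2$ is large. ∎

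**Lemma 5.** If $\|\nabla f(x)\|\le1$, then $\|x\|<R/2$ and $\beta_J\ge1$.

*Proof.* Since $\|\nabla f(x)-x\|\le P$, we have $\|x\|<R/2$. So $\chi=1$ near $x$.

The map $s\mapsto Q_i(sx)$ is nondecreasing on $(0,\infty)$, so $\langle\nabla Q_i(x),\Pi_ix\rangle\ge0$. Taking the inner product of $\nabla f(x)$ with $\Pi_ix$ gives
$$\|\Pi_ix\|\le1+\|\Pi_i\nabla F\|\le8T+C_1+C\sqrt T<10T$$
for $T_0$ large. Hence every factor $\vartheta$ equals $1$ near $x$.

Put $\pi_j=\psi(\beta_{j-1})\phi'(\alpha_j)$ and $\pi_j'=\psi'(\beta_j)\phi(\alpha_{j+1})$, with $\pi_J'=0$. These numbers lie in $[0,C]$. For a string $z_j$ of epoch $i$, let $e_j$ be the corresponding block of $\nabla f(x)$. Then
$$\Big(I+\psi\big(\tfrac{\tau_i}{2T}\big)\mathsf A\Big)z_j=\pi_ju+\pi_j'w+e_j,\qquad\sum_j\|e_j\|^2\le1.\tag{11}$$
The matrix on the left commutes with $\mathsf A$ and is at least $I$. By (7), $z_j^T\mathsf Az_j\le C(1+k^2\|e_j\|^2)$, so $x^TA_ix\le CT$. It follows that $\partial Q_i/\partial\tau_i\le C'$, where $C'$ depends only on $\psi$ and $\phi$. We choose $C_1=C'+2$.

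Suppose that some $\beta_j<1$, and take the least such $j$. Then $\pi_j=\phi'(\alpha_j)$.

If $j$ is a clock $\tau=\tau_i$, then $\tau<2T+1$ and
$$\frac{\partial f}{\partial\tau}\le\tau-\phi'(\tau)-V'(\tau)+C'\mathbf 1_{\tau>T}.$$
The right side is less than $-1$ for $\tau<-1$, and at most $-15$ for $|\tau|\le1$. For $1\le\tau\le2T+1$ we have $V'(\tau)=\tau+C_1$, so it is at most $-2$. Each case contradicts $\|\nabla f(x)\|\le1$.

If $j$ is a string, its clock satisfies $\tau_i\ge2T+1$. Then (7) and (11) give $1>\beta_j\ge(\pi_j+\pi_j')/8-1$, so $\pi_j+\pi_j'<16$. But then $|\alpha_j|\le\|z_j\|\le17$, which forces $\pi_j=16$, a contradiction. ∎

**The gradient estimator.** Let $\iota=\delta/P$ for a sufficiently large $P$. Let $l(x)$ be the last group containing a planted coordinate with $|y_\rho|>\iota$, or $0$ if there is none.

Define $f^{[l]}$ by (8) after deleting the planted coordinates in groups beyond $l$. They are replaced by zero in $y$ and in $x^TA_ix$, and in Model I also in $\Pi_ix$. Set $G_\delta(x)=\nabla f^{[l+1]}(x)$ with $l=l(x)$.

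**Lemma 6.** For every $x$, $\|G_\delta(x)-\nabla f(x)\|\le\delta$. If $\|x\|\ge R$, a call returns $(x,I)$. If $l(x)\le l$, the answer is determined by $x$, the labels in groups up to $l+1$, and the following data.

- In Model I: the variables $\xi_i$ of epochs whose clock lies in a group up to $l$. If the epoch containing group $l$ has $\xi_i=1$, all its labels are included.
- In Model II: the matrices $Y_i$ of epochs whose clock lies in a group up to $l$.

*Proof.* The claim for $\|x\|\ge R$ is immediate. Let $l(x)\le l$. If $\beta_{j-1}$ is read from a group beyond $l$, then $\beta_{j-1}<1/2$, and its term in $F$ vanishes near $x$. If clock $i$ lies beyond group $l$, then $V(\tau_i)$ and $Q_i(\cdot;B)$ vanish near $x$. The remaining terms of $F$ involve only groups up to $l+1$. This proves the claim about Model II.

In Model I, the epoch containing group $l$ has $\omega_i=1$. The total coefficient of $\nabla^2(\chi Q_i)$ in (9) is therefore $\Gamma\xi_i$, which proves the claim about that model.

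For the accuracy, let $l=l(x)$. Obtain $\tilde x$ by setting the planted coordinates beyond group $l$ to zero, so that $\|x-\tilde x\|\le\sqrt m\,\iota$. Since $\mathsf A$ is tridiagonal, deleting groups beyond $l+1$ changes neither $A_i\tilde x$ nor $\Pi_i\tilde x$. Hence $\nabla f(\tilde x)=\nabla f^{[l+1]}(\tilde x)$. Both gradients have Lipschitz constants polynomial in $m$, so the choice of $\iota$ gives the result. ∎

**Lemma 7.** Suppose that $K\le N\Gamma/8$ in Model I, or $(K+1)(b+1)\le N\Gamma$ in Model II. Any algorithm making $K$ calls outputs a point with $\|\nabla f\|\le1$ with probability at most $1/2$, averaged over the labels.

*Proof.* Let $x^1,\dots,x^K$ be the queries and $x^{K+1}$ the output. We maintain a number $l_t$ of groups whose labels are exposed before query $t$, starting from $l_1=0$.

Call $x^t$ *irregular* if $\|x^t\|<R$ and $l(x^t)$ exceeds a threshold, equal to $l_t$ in Model I and $l_t+b$ in Model II. Lemma 6 expresses the answer to any other query as a function of limited data. Consider the reference experiment that answers every query with this function. It agrees with the true experiment up to the first irregular query, so we may bound all probabilities in the reference experiment.

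A vector of norm below $R$ has at most $R^2/\iota^2$ coordinates exceeding $\iota$ in absolute value. So if $v_\rho$ is uniform and independent of $x^t$, the event
$$\mathcal B_{t,\rho}=\{\|x^t\|<R,\ |x^t_{\rho,v_\rho}|>\iota\}$$
has probability at most
$$R^2\iota^{-2}2^{-b}=m^{2/3}\iota^{-2}2^{-b/3}.\tag{12}$$

*Model I.* If the sample in call $t$ has $\xi_i=1$ for the epoch containing group $l_t$, set $l_{t+1}=l_t+\Gamma$. Otherwise set $l_{t+1}=l_t+1$. This variable $\xi_i$ is either unexposed or known to be zero, because a one would already have moved $l_t$ out of the epoch. A jump thus has conditional probability at most $1/\Gamma$. Therefore $\mathbb El_{K+1}\le2K$ and $\mathbb P(l_{K+1}\ge N\Gamma)\le1/4$.

Unexposed labels are independent of the history. By (12) and a union bound over at most $m^2$ pairs $(t,\rho)$, an irregular query has probability at most $1/4$ when $C_2$ is large. Outside these two events, the output has norm at least $R$ or satisfies $\beta_J\le\sqrt k\,\iota<1$. Lemma 5 completes this case.

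*Model II.* Set $l_t=(t-1)(b+1)$. For each epoch, draw in advance a list of independent copies of $Y_i$. Assign them to samples in order of first use in that epoch. This does not change the law of the experiment.

Fix $t$ and a row $\rho$ in a group beyond $l_t+b$. Call a row $\rho'$ *near* if $|\rho'-\rho|<b$. Only near rows have labels that share a bit with $v_\rho$, and all near rows lie in groups beyond $l_t$.

An epoch containing a near row has its clock beyond group $l_t-\Gamma$. A call $t'<t$ uses that epoch's matrix only if its clock lies in a group up to $l_{t'}+b\le l_t-(t-t')$. Hence $x^t$ depends on at most the first $\Gamma$ matrices in that epoch's list.

Let $\mathbb Q$ be the law in which every entry of these matrices that touches a near row has an unbiased sign. Under $\mathbb Q$, the label $v_\rho$ is independent of $x^t$, so (12) bounds $\mathbb Q(\mathcal B_{t,\rho})$.

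Given the labels, the two laws differ in at most $4b\Gamma$ independent signs. Entries of $\mathsf A$ are at most $14k^2$ in absolute value, so each of these signs has mean at most $1/(8\sqrt\Gamma)$ in absolute value. Thus
$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2\le\Big(1+\frac1{64\Gamma}\Big)^{4b\Gamma}\le e^{b/16}.$$
The Cauchy–Schwarz inequality gives
$$\mathbb P(\mathcal B_{t,\rho})\le\big(e^{b/16}m^{2/3}\iota^{-2}2^{-b/3}\big)^{1/2}\le m^{1/3}\iota^{-1}e^{-b/12}.$$
For large $C_2$, a union bound shows that an irregular query has probability at most $1/4$. Since $l_{K+1}+b<N\Gamma$, Lemma 5 again applies to the output. ∎

*Proof of Theorems 4 and 5.* Let $\epsilon<1$ and $\lambda=\sqrt{C_*\epsilon/L}$. Replace $f$ by $\epsilon\lambda f(\cdot/\lambda)$ and scale the estimators accordingly. Gradients are multiplied by $\epsilon$, Hessians by $\sqrt{L\epsilon/C_*}$, and Hessian Lipschitz constants by $L/C_*$. The gradient error remains at most $\delta$.

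Take $N=\lfloor\Delta/(C_*T\epsilon\lambda)\rfloor$ and put $S'=S/\sqrt{C_*}$. By Lemma 4, the bounds $\Delta$ and $L$ hold, and the bound $\sigma$ holds if $\Lambda\le S'$. It remains to choose $k$ and $T$.

For part (i), put $\kappa=L_q/L$ and
$$k=\Big\lfloor c\big(\kappa^{1+2a}S^{2-2a}\big)^{\frac1{7+2a}}\Big\rfloor,\qquad T=\Big\lceil(k^{2+a}/\kappa)^{\frac1{1-a}}\Big\rceil .$$
Then $k^2(kT)^a/T\le\kappa$, which gives the bound $L_q$. For small $\epsilon$ we have $T\ge\max\{k^2,T_0\}$; recall that $\kappa=1$ when $a=0$. Moreover, for small $c$,
$$\Lambda\le2\big(k^{7/2+a}\kappa^{-1/2-a}\big)^{\frac1{1-a}}\le2cS\le S'.$$

For part (ii), put $\kappa=L_H/L$ and
$$T=\lfloor S'/\kappa\rfloor,\qquad k=\Big\lfloor\big(\kappa^2T^{1-2a}\big)^{\frac1{5+2a}}\Big\rfloor .$$
Then $\Lambda\le\kappa T\le S'$, which gives the bounds $L_H$, $L_q$ and $\sigma$. For small $\epsilon$ we again have $k\ge1$ and $T\ge\max\{k^2,T_0\}$.

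In both parts, $T\le\Lambda^2=O(1/\epsilon)$, so $N\ge1$ for small $\epsilon$. Consequently
$$N\Gamma\ge NTk\ge c\,k\,\Delta\sqrt L\,\epsilon^{-3/2}.$$
This is at least $c\,\mathcal K_{\rm pm}$ in part (i) and $c\,\mathcal K_{\rm rm}$ in part (ii). Also $m\le\epsilon^{-2}$ for small $\epsilon$, so $b\le C\ln(1/(\epsilon\delta))$ and $n\le(\epsilon\delta)^{-C}$.

By Lemma 7, an algorithm with fewer calls than stated succeeds with probability at most $1/2$ for some fixed choice of labels. Model I gives Theorem 4, and Model II gives Theorem 5. ∎
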